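# Safe Online Convex Optimization with Optimal Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the minimax regret of online convex optimization under an unknown smooth and strongly convex constraint that must hold in every round and is revealed only through its value and gradient at the played actions. In existing guarantees, a power of the constraint's condition number $\kappa$ multiplies $\sqrt T$. We give an algorithm that never violates the constraint and has regret at most $DG\sqrt{T+\mathcal O(\kappa)}$, where $D$ bounds the diameter of the action set and $G$ bounds the cost gradients. The leading term, including its constant, is that of online gradient descent with a known constraint. A matching lower bound shows that the minimax regret is $\Theta(DG\min\{T,\sqrt{T+\kappa}\})$ in every dimension. We then extend the algorithm to strongly convex costs, where it has logarithmic regret and $\kappa$ again enters only additively.**

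## I. Introduction

In online convex optimization (OCO), a player commits to an action $x_t$ in each of $T$ rounds and then pays a convex cost $f_t(x_t)$. If the feasible set is known, online gradient descent (OGD) guarantees regret $DG\sqrt T$ [1]. In safety-critical applications, however, the feasible set may have to be discovered during play, without ever leaving it.

Hutchinson and Alizadeh [2] studied this problem for a constraint function that is $L$-smooth and $M$-strongly convex, with first-order feedback at the played actions. Their algorithm, Restrained Online Gradient Descent (ROGD), is always feasible and has regret at most $\kappa DG\sqrt T$, where $\kappa=L/M$. Optimizing the step size in their theorem improves this to $DG\sqrt{(2\kappa-1)T}$. In both bounds, the price of not knowing the constraint grows with the horizon.

We show that it need not grow. Under the assumptions and feedback of [2], our algorithm is always feasible and has regret at most

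$$DG\sqrt{T+C\kappa}$$

for an absolute constant $C$. It needs no strictly feasible starting point and, like ROGD, computes one projection per round. We also prove that this rate, capped at the trivial bound $DGT$, is optimal up to an absolute constant for all horizons, condition numbers and dimensions. The lower bound covers randomized players that may violate the constraint with probability $1/4$.

The algorithm has two ingredients. First, gradient descent runs in one extra dimension, and the extra coordinate sets both the safety margin and the step size. Second, the played actions follow the descent iterates by accelerated steps in which every query is certified to be feasible. As a result, the distance between the two sequences, summed over *all* rounds, is $\mathcal O(\kappa\eta G)$ for initial step size $\eta$. The analysis in [2] gives a bound of this order for *each* round.

### A. Related work

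The closest work is [2], from which we take the problem and the idea of letting a safe action follow an optimistic one. Its authors later treated feedback consisting of $d+1$ function values in dimension $d$, obtaining regret $\mathcal O(DG\sqrt{d(d+\kappa)T})$ [3]. They also showed that Polyak feasibility steps give $\mathcal O(\sqrt T)$ regret without violation for nonsmooth constraints, provided that $x_1$ is strictly feasible [4]. Zhang [5] gave data-dependent refinements of that result. These two works cover more general constraints $g$ than we do. Their coefficient of $\sqrt T$, however, grows with $1/|g(x_1)|$ and with the ratio of upper and lower bounds on the constraint's subgradient norms. To our knowledge, no earlier bound for the problem of [2] has a leading term that is free of both the constraint and the dimension.

Other works use different information. Chaudhary and Kalathil [6] observe noisy values of a linear constraint, and Hamoud, Usmanova and Levy [7] observe slowly changing constraints in full. In projection-free OCO, Levy and Krause [8] exploit smoothness of the feasible set. Mhammedi [9] moves the asphericity of the set into an additive term, with a dimension-dependent leading term. Both query the constraint at points that need not be feasible.

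Several of our tools have precedents. Tightening the constraint by a margin is standard [10], [4]. Our two-step update has the form of Lan's accelerated level method [11], which builds on Nesterov's acceleration; see also [12]. Rejecting an accelerated step when the projected point moves too far, while retaining the cut, appears in the offline level method of Loginov et al. [13]. Lin and Deng [14] use the curvature that a strongly convex constraint contributes to the Lagrangian, and related uses of curvature in online learning appear in [15], [16]. Our contribution is the lifted projection that ties the margin to the step size, together with an analysis that keeps acceleration feasible while the target moves adversarially.

### B. Paper organization

Section II states the problem and Section III presents the algorithm. Sections IV and V prove the upper and lower bounds. Section VI treats strongly convex costs, and Section VII concludes.

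### C. Notation

The norm $\|\cdot\|$ is Euclidean, and $\Pi_{\mathcal S}$ is the Euclidean projection onto a nonempty closed convex set $\mathcal S$. We write $[n]=\{1,\dots,n\}$ and $(y)_+=\max\{y,0\}$.

## II. Problem setup

The player knows a closed convex action set $\mathcal X\subseteq\mathbb R^d$. A differentiable function $g:\mathcal X\to\mathbb R$, hidden from the player, defines the feasible set $\mathcal Y=\{x\in\mathcal X:g(x)\le0\}$. Round $t\in[T]$ proceeds as follows:

1. The player selects $x_t\in\mathcal X$.
2. The adversary selects a differentiable convex cost $f_t:\mathcal X\to\mathbb R$.
3. The player pays $f_t(x_t)$ and learns $\nabla f_t(x_t)$, $g(x_t)$ and $\nabla g(x_t)$.

The play is *safe* if $x_t\in\mathcal Y$ for all $t\in[T]$. The regret is

$$R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_*)\big),\qquad x_*\in\arg\min_{x\in\mathcal Y}\sum_{t=1}^Tf_t(x).$$

We make the four assumptions of [2]. The positive constants in them are known to the player.

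**Assumption 1 (Bounded gradients):** Every cost satisfies $\|\nabla f_t\|\le G$ on $\mathcal X$.

**Assumption 2 (Bounded action set):** The diameter of $\mathcal X$ is at most $D$.

**Assumption 3 (Initial feasible point):** The origin belongs to $\mathcal Y$.

**Assumption 4 (Smooth and strongly convex constraint):** With $\kappa:=L/M>1$, all $x,y\in\mathcal X$ satisfy

$$\frac M2\|y-x\|^2\le g(y)-g(x)-\nabla g(x)^\top(y-x)\le\frac L2\|y-x\|^2 .$$

Replacing $g$ by $2g/M$ changes neither $\mathcal Y$ nor $\kappa$, so from now on we take $M=2$ and $L=2\kappa$. The feedback in round $t$ determines the linearization $\ell_t(x)=g(x_t)+\nabla g(x_t)^\top(x-x_t)$, and Assumption 4 gives

$$\ell_t(x)+\|x-x_t\|^2\le g(x)\le\ell_t(x)+\kappa\|x-x_t\|^2\qquad\forall x\in\mathcal X. \tag{1}$$

## III. Algorithm

Algorithm 1, which we call Accelerated ROGD (A-ROGD), maintains an *optimistic action* $z_t$ and a *scale* $\tau_t>0$. The pair is updated by projected gradient descent on the lifted optimistic set

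$$\mathcal Z_t=\big\{(x,\tau)\in\mathcal X\times\mathbb R:\ \ell_t(x)+\|x-x_t\|^2+\tau^2\le0\big\}. \tag{2}$$

This set is a ball in $\mathbb R^{d+1}$ intersected with $\mathcal X\times\mathbb R$. Its slice at $\tau=0$ is the optimistic set of [2].

Each round $t\ge2$ is called an *anchor round* unless the algorithm marks it as a *probe round*.

---

**Algorithm 1: Accelerated ROGD (A-ROGD)**

**Input:** $\mathcal X,\eta,\kappa,G$.

Set $\beta=\dfrac1{64\sqrt\kappa}$, $\ \nu=\dfrac1{2\sqrt\kappa}$, $\ \tau_1=\dfrac{\eta G}{\beta}$ and $x_1=z_1=\mathbf 0$.

**For** $t=1,\dots,T$:

1. Play $x_t$, receive the feedback and form $\mathcal Z_t$.
2. Set $(z_{t+1},\tau_{t+1})=\Pi_{\mathcal Z_t}\big(z_t-\frac{\beta\tau_t}{G}\nabla f_t(x_t),\ \tau_t\big)$.
3. If $t=1$, set $x_2=z_2/\kappa$.
4. If $t$ is an anchor round, set $a=x_t$, $\ r=\|z_{t+1}-a\|$ and $s=\tau_{t+1}/\sqrt{2\kappa}$.
   - *(Catch up.)* If $r\le s$, set $x_{t+1}=z_{t+1}$ and $\nu\leftarrow\frac12$.
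   - *(Probe.)* Otherwise, set $\alpha=\nu s/r$ and $x_{t+1}=a+\alpha(z_{t+1}-a)$, and mark $t+1$ as a probe round.
5. If $t$ is a probe round, keep $a,r,s,\alpha$ from round $t-1$.
   - *(Accept.)* If $\|z_{t+1}-z_t\|^2\le rs$, set $x_{t+1}=a+\alpha(z_{t+1}-a)$ and $\nu\leftarrow\min\{\frac12,\sqrt{\nu^2+\alpha/2}\}$.
   - *(Reject.)* Otherwise, set $x_{t+1}=a$.

---

Intuitively, the anchor $a$ satisfies the constraint with margin $\nu^2\tau^2$, which permits a move of length $\nu s$ towards the optimistic action. Repeating such moves could use up the margin. The algorithm therefore treats the first move as a probe, and uses the feedback to correct the optimistic action. If the correction is small, the algorithm repeats the move from $a$ in the corrected direction, and the margin is preserved. If the correction is large, the projection has itself made substantial progress, and the player can afford to return to $a$.

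One degenerate case is handled separately. Since $x_1=\mathbf 0$ and $\ell_1(\mathbf 0)\le0$, inequality (1) gives, as in [2, Lemma 1],

$$g(z/\kappa)\le\ell_1(z/\kappa)+\frac{\|z\|^2}{\kappa}\le\frac{\ell_1(z)+\|z\|^2}{\kappa}\qquad\forall z\in\mathcal X. \tag{3}$$

By (1) and (3), $\mathcal Y=\{\mathbf 0\}$ if and only if no nonzero $z\in\mathcal X$ has $\ell_1(z)+\|z\|^2\le0$. The player checks this after the first observation. If it holds, the player stays at $\mathbf 0$ and has zero regret. We may therefore assume that $\mathcal Y$ contains some $y\ne\mathbf 0$. Strong convexity then gives $g(y/2)<0$, so $(y/2,0)$ satisfies the inequality in (2) strictly for every $t$. In particular, every projection in step 2 is well defined.

## IV. Regret analysis

Our main result is the following.

**Theorem 1:** Under Assumptions 1–4, A-ROGD is safe for every $\eta>0$, and

$$R_T\le\frac{D^2}{2\eta}+\frac{\eta G^2}{2}(T+C\kappa),\qquad C=3\cdot64^2 .$$

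In particular, $\eta=D/(G\sqrt{T+C\kappa})$ gives

$$R_T\le DG\sqrt{T+C\kappa}\le DG\sqrt T+111\,DG\sqrt\kappa .$$

The first bound is that of [2, Theorem 1] with $T+C\kappa$ in place of $(2\kappa-1)T$. We have not optimized $C$. With the present value, the new bound is numerically smaller once $T>6144\,\kappa/(\kappa-1)$.

### A. Supporting lemmas

The analysis uses the potential

$$\Psi(z,\tau;v)=\frac{\|z-v\|^2+\tau^2}{\tau},\qquad \Psi_t(v)=\Psi(z_t,\tau_t;v).$$

Three lemmas treat, in turn, the projection, safety, and the distance between $x_t$ and $z_t$. The first shows that the lifted projection does not increase the potential at any feasible point, even though it may shrink the denominator.

**Lemma 1:** Let $z,c\in\mathbb R^d$, $\tau>0$ and $(z',\tau')=\Pi_{\mathcal Z_t}(z-\tau c,\tau)$. Then $0<\tau'\le\tau$, and every $v\in\mathcal Y$ satisfies

$$\Psi(z',\tau';v)\le\Psi(z,\tau;v)-\frac{\|z'-z\|^2}{\tau}-2c^\top(z'-v), \tag{4}$$

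$$\Psi(z',\tau';v)\le\Psi(z,\tau;v)-2c^\top(z-v)+\tau\|c\|^2. \tag{5}$$

*Proof:* Let $w=z-\tau c$. Slater's condition holds for the projection, as noted after (3). Hence there is $\lambda\ge0$ such that $(z',\tau')$ minimizes

$$\mathcal L(x,\sigma)=\|x-w\|^2+(\sigma-\tau)^2+\lambda\big(\ell_t(x)+\|x-x_t\|^2+\sigma^2\big)$$

over $\mathcal X\times\mathbb R$, and the last term vanishes at $(z',\tau')$. Minimizing in $\sigma$ gives $\tau'=\tau/(1+\lambda)\in(0,\tau]$.

Since $\mathcal L$ is $2(1+\lambda)$-strongly convex,

$$\begin{aligned}\mathcal L(v,0)&\ge\mathcal L(z',\tau')+(1+\lambda)\big(\|z'-v\|^2+\tau'^2\big)\\&\ge\|z'-w\|^2+\tau\,\Psi(z',\tau';v).\end{aligned}$$

On the other hand, (1) and $g(v)\le0$ give $\mathcal L(v,0)\le\|v-w\|^2+\tau^2$. Therefore

$$\begin{aligned}\tau\,\Psi(z',\tau';v)&\le\|v-w\|^2-\|z'-w\|^2+\tau^2\\&=\|z-v\|^2+\tau^2-\|z'-z\|^2-2\tau c^\top(z'-v),\end{aligned}$$

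which is (4). Inequality (5) follows because $-\|z'-z\|^2/\tau-2c^\top(z'-z)\le\tau\|c\|^2$. ∎

Step 2 of the algorithm uses $c=\beta\nabla f_t(x_t)/G$, whose norm is at most $\beta$. Thus, for all $t\in[T]$ and $v\in\mathcal Y$,

$$(z_{t+1},\tau_{t+1})\in\mathcal Z_t,\qquad 0<\tau_{t+1}\le\tau_t, \tag{6}$$

$$\Psi_{t+1}(v)\le\Psi_t(v)-\frac{\|z_{t+1}-z_t\|^2}{\tau_t}+2\beta\|z_{t+1}-v\|. \tag{7}$$

The next two lemmas use step 2 only through (6) and (7), and they hold for any $\tau_1>0$.

Let $\nu_t$ be the value of $\nu$ at the start of round $t$. This sequence is nondecreasing and lies in $[\frac1{2\sqrt\kappa},\frac12]$. Whenever a probe is made, $0<\alpha<\nu\le\frac12$. If $T$ is a probe round, we count $T+1$ as an anchor round; the algorithm defines all of its iterates.

**Lemma 2:** If (6) holds, then the play is safe, and every anchor round $t$ satisfies

$$g(x_t)\le-\nu_t^2\tau_t^2. \tag{8}$$

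*Proof:* Every action is a convex combination of points of $\mathcal X$, so it lies in $\mathcal X$. Round 1 is safe by Assumption 3. By (3) and (6), $g(x_2)\le-\tau_2^2/\kappa$, which gives (8) for $t=2$.

Suppose that (8) holds at an anchor round $t$, and write $a=x_t$, $\nu=\nu_t$ and $\tau=\tau_{t+1}$. By (1) and (6),

$$\max\{\ell_t(a),\ell_{t+1}(a)\}\le g(a)\le-\nu^2\tau^2,\qquad \ell_t(z_{t+1})\le-\tau^2 .$$

Recall also that $\kappa s^2=\tau^2/2$. We check each type of step.

*Catch up.* Since $r\le s$, inequality (1) gives $g(x_{t+1})\le-\tau^2+\kappa r^2\le-\tau^2/2$. This implies (8) at $t+1$.

*Probe.* Since $\|x_{t+1}-x_t\|=\nu s$,

$$\begin{aligned}g(x_{t+1})&\le(1-\alpha)\ell_t(a)+\alpha\ell_t(z_{t+1})+\kappa\nu^2s^2\\&\le-(1-\alpha)\nu^2\tau^2-\alpha\tau^2+\tfrac12\nu^2\tau^2\le-\tfrac12\nu^2\tau^2 .\end{aligned}$$

The probe is therefore safe, and it remains to prove (8) at $t+2$.

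*Reject.* Here $x_{t+2}=a$, $\nu_{t+2}=\nu$ and $\tau_{t+2}\le\tau$, so (8) persists.

*Accept.* Here $x_{t+2}-x_{t+1}=\alpha(z_{t+2}-z_{t+1})$, so the acceptance test gives

$$\kappa\|x_{t+2}-x_{t+1}\|^2\le\kappa\alpha^2rs=\tfrac12\alpha\nu\tau^2 .$$

Applying (1) at the probe, and using $\ell_{t+1}(z_{t+2})\le-\tau_{t+2}^2$, we get

$$g(x_{t+2})\le-\Big((1-\alpha)\nu^2-\frac{\alpha\nu}2\Big)\tau^2-\alpha\tau_{t+2}^2 .$$

The expression in parentheses is nonnegative because $\alpha\le\nu\le\frac12$. We may thus replace $\tau$ by $\tau_{t+2}\le\tau$, which yields

$$g(x_{t+2})\le-\Big(\nu^2+\alpha\big(1-\nu^2-\tfrac\nu2\big)\Big)\tau_{t+2}^2\le-\Big(\nu^2+\frac\alpha2\Big)\tau_{t+2}^2\le-\nu_{t+2}^2\tau_{t+2}^2 .$$

This completes the induction. ∎

The third lemma is the central estimate. Its bound does not depend on the number of rounds.

**Lemma 3:** If (6) and (7) hold, then

$$\sum_{t=1}^T\|x_t-z_t\|\le\frac{\tau_1}{\beta}.$$

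*Proof:* Let $\Delta_t=\|x_t-z_t\|$. For anchor rounds, define

$$V_t=(1-\nu_t)\,\Psi_t(x_t)\ge\tau_t/2 .$$

We will show that consecutive anchor rounds $t<t'$ satisfy

$$\beta\sum_{j=t+1}^{t'}\Delta_j\le V_t-V_{t'}. \tag{9}$$

After a catch-up step, $\Delta_{t+1}=0$ and $V_{t+1}=\tau_{t+1}/2\le V_t$, so (9) holds.

Otherwise $t+1$ is a probe round and $t'=t+2$. Let $a,r,s,\alpha$ be as in the algorithm, so that $r>s$ and $\alpha r=\nu_t s$. Write $\nu=\nu_t$, $\nu'=\nu_{t+2}$, $\tau=\tau_{t+1}$ and

$$r'=\|z_{t+2}-a\|,\qquad \delta=\|z_{t+2}-z_{t+1}\|,\qquad Q=\Psi_{t+1}(a)=\frac{r^2+\tau^2}{\tau}.$$

Then $|r-r'|\le\delta$ and $\Delta_{t+1}+\Delta_{t+2}\le r+r'$.

Set $\theta=2\alpha-\alpha^2$ if the step is accepted and $\theta=0$ if it is rejected. In both cases $\Delta_{t+2}^2=(1-\theta)r'^2$. Since $a\in\mathcal Y$ by Lemma 2, we can apply (7) with $v=a$ in rounds $t$ and $t+1$. Using also $\tau_{t+2}\le\tau$, we obtain

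$$Q\le\Psi_t(a)+2\beta r,$$

$$\Psi_{t+2}(x_{t+2})=\Psi_{t+2}(a)-\frac{\theta r'^2}{\tau_{t+2}}\le Q+2\beta r'-\frac{\delta^2+\theta r'^2}{\tau}.$$

Multiply the second inequality by $1-\nu'\in[\frac12,1]$. Then write $(1-\nu')Q=(1-\nu)Q-(\nu'-\nu)Q$ and apply the first inequality to $(1-\nu)Q$. This gives

$$V_{t+2}\le V_t+2\beta(r+r')-\Gamma,\qquad \Gamma:=(\nu'-\nu)Q+\frac{\delta^2+\theta r'^2}{2\tau}. \tag{10}$$

Both terms of $\Gamma$ are nonnegative. We claim that

$$\Gamma\ge\frac{s(r+r')}{15\,\tau}. \tag{11}$$

*Case 1: the step is rejected.* Then $\delta^2>rs>s^2$, so $3\delta^2\ge2rs+\delta s\ge s(r+r')$. Hence $\Gamma\ge\delta^2/(2\tau)\ge s(r+r')/(6\tau)$.

*Case 2: the step is accepted and $\nu^2+\alpha/2\le\frac14$.* Let $\varepsilon=rs/(r^2+\tau^2)$. Then

$$\varepsilon\le\frac sr=\frac\alpha\nu\qquad\text{and}\qquad\varepsilon\le\frac s{2\tau}=\frac1{2\sqrt{2\kappa}}\le\nu .$$

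It follows that

$$\Big(\nu+\frac\varepsilon5\Big)^2\le\nu^2+\frac{11}{25}\nu\varepsilon\le\nu^2+\frac\alpha2=\nu'^2 .$$

Thus $\Gamma\ge\varepsilon Q/5=rs/(5\tau)$. Acceptance gives $\delta\le\sqrt{rs}\le r$, so $r+r'\le3r$, and (11) follows.

*Case 3: the step is accepted and $\nu^2+\alpha/2>\frac14$.* Since $\alpha\le\nu$, this forces $\nu>\frac3{10}$. Since $\alpha\le\frac12$, we have $1\ge2\alpha$ and $\theta\ge\frac32\alpha$. Therefore

$$\begin{aligned}\delta^2+\theta r'^2&\ge\alpha\Big(2(r-r')^2+\tfrac32r'^2\Big)\\&=\alpha\Big(\tfrac12r(r+r')+\tfrac32\big(r-\tfrac32r'\big)^2+\tfrac18r'^2\Big)\\&\ge\tfrac12\nu s(r+r').\end{aligned}$$

Hence $\Gamma\ge\frac3{40}\,s(r+r')/\tau$, which implies (11).

Now $s/(15\tau)=1/(15\sqrt{2\kappa})\ge3\beta$, because $45\sqrt2<64$. So (10) and (11) give $V_t-V_{t+2}\ge\beta(r+r')$, which proves (9).

It remains to treat the first two rounds. We have $\Delta_1=0$, and $\Delta_2\le\Psi_2(x_2)/2$ by the AM–GM inequality. Since $\Delta_2\le\|z_2\|$, applying (7) with $v=\mathbf 0$ gives

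$$\Psi_2(x_2)\le\Psi_2(\mathbf 0)\le\tau_1-\frac{\|z_2\|^2}{\tau_1}+2\beta\|z_2\|\le(1+\beta^2)\tau_1 .$$

Summing (9) and using $\nu_2=32\beta$, we conclude that

$$\beta\sum_{t=1}^T\Delta_t\le\beta\Delta_2+V_2\le\Big(1-32\beta+\frac\beta2\Big)(1+\beta^2)\tau_1\le\tau_1 .\qquad∎$$

### B. Proof of Theorem 1

*Proof:* Safety follows from Lemma 2. For the regret, apply (5) with $c=\beta\nabla f_t(x_t)/G$ and $v=x_*$, and sum over $t$. Since $\tau_t\le\tau_1$ and $\Psi_{T+1}(x_*)\ge0$,

$$\sum_{t=1}^T\nabla f_t(x_t)^\top(z_t-x_*)\le\frac G{2\beta}\Big(\frac{\|x_*\|^2}{\tau_1}+\tau_1+\beta^2\tau_1T\Big). \tag{12}$$

Consequently,

$$\begin{aligned}R_T&\le\sum_{t=1}^T\nabla f_t(x_t)^\top(z_t-x_*)+G\sum_{t=1}^T\|x_t-z_t\|&&\text{(a)}\\&\le\frac{G\|x_*\|^2}{2\beta\tau_1}+\frac{G\beta\tau_1T}{2}+\frac{3G\tau_1}{2\beta}&&\text{(b)}\\&=\frac{\|x_*\|^2}{2\eta}+\frac{\eta G^2}{2}\Big(T+\frac3{\beta^2}\Big).&&\text{(c)}\end{aligned}$$

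Here (a) uses convexity and Assumption 1, (b) uses (12) and Lemma 3, and (c) substitutes $\tau_1=\eta G/\beta$. The theorem follows from $\|x_*\|\le D$, $\ 3/\beta^2=C\kappa$ and $\sqrt C<111$. ∎

*Remark 1:* The proof uses $D$ only to bound $\|x_*\|$. If $\mathcal X$ is the ball of radius $\rho$ about the origin, tuning $\eta$ accordingly gives $R_T\le\rho G\sqrt{T+C\kappa}$. For $d\ge3$, the minimax regret on this ball with no hidden constraint is exactly $\rho G\sqrt T$ [17]. The leading constant is therefore optimal in this case.

*Remark 2:* The proofs use only that $\ell_t$ is convex and satisfies (1), and that $g$ is strongly convex. Suppose that there are several constraints $g_i$, each satisfying Assumptions 3 and 4, and that the player observes all of their values and gradients. Take $g=\max_ig_i$ and let $\ell_t$ be the maximum of the linearizations. Theorem 1 then holds unchanged, for any number of constraints.

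## V. Lower bound

The additive $\sqrt\kappa$ term is unavoidable, even in one dimension. The curvature of the constraint might increase just beyond the explored region, and this limits how fast a safe player can advance.

**Theorem 2:** Fix $d,T\ge1$, $\kappa>1$ and $D,G>0$, and let $\mathcal X\subseteq\mathbb R^d$ be the ball of diameter $D$ centered at the origin. Consider a possibly randomized algorithm that is safe with probability at least $3/4$ on every instance satisfying Assumptions 1–4. Then there is such an instance, with linear costs fixed in advance, on which

$$\mathbb E[R_T]\ge\frac{DG}{32}\min\big\{T,\sqrt{T+\kappa}\big\}.$$

*Proof:* Let $\rho=D/2$, let $e$ be a unit vector, and let $\bar g(x)=\|x\|^2-\rho^2$. This constraint satisfies Assumptions 3 and 4, and its feasible set is $\mathcal X$. We bound the regret under $\bar g$ in two cases.

*Case 1: $\kappa\le17T$.* We use the classical random-sign argument. Let $f_t(x)=G\sigma_te^\top x$ with independent uniform signs $\sigma_t$, and let $S=\sum_t\sigma_t$. The player's expected cost is zero, and the best fixed action has cost $-G\rho|S|$. Hölder's inequality gives

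$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{T/3}.$$

Since $T\ge(T+\kappa)/18$, some fixed sign sequence yields $\mathbb E[R_T]\ge DG\sqrt{T+\kappa}/15$.

*Case 2: $\kappa>17T$.* Let $f_t(x)=-Ge^\top x$ for all $t$. For $b\in[0,\rho]$, define

$$g_b(x)=\bar g(x)+(\kappa-1)(e^\top x-b)_+^2 .$$

Each $g_b$ is $2$-strongly convex and $2\kappa$-smooth, and $g_b(\mathbf 0)<0$.

Fix the algorithm's random seed and let $x_1,\dots,x_T$ be its actions under $\bar g$. Define

$$m_0=0,\qquad m_t=\max\{m_{t-1},e^\top x_t\},\qquad h=\frac{\rho}{\sqrt{\kappa-1}} .$$

Suppose that $m_{j-1}\le b<m_j-h$ for some $j$. Then $g_b$ and $\bar g$ have the same values and gradients at $x_1,\dots,x_{j-1}$, so the algorithm also plays $x_j$ under $g_b$. This action is unsafe, because $e^\top x_j=m_j>b+h$ implies

$$g_b(x_j)>-\rho^2+(\kappa-1)h^2=0 .$$

The possibly empty intervals $[m_{j-1},m_j-h)$, $j\in[t]$, are disjoint subsets of $[0,\rho]$ with total length at least $m_t-th$. Each fixed $b$ leads to a violation with probability at most $1/4$. Integrating over $b$ and applying Fubini's theorem gives

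$$\mathbb E[m_t]\le th+\rho/4 .$$

Under $\bar g$, the regret in round $t$ is $G(\rho-e^\top x_t)\ge0$. By the last display, its expectation is at least $G\rho/4$ whenever $t\le n:=\lfloor\sqrt{\kappa-1}/2\rfloor$. Since $\kappa>17T\ge17$, we have $n\ge\sqrt{\kappa-1}/3$ and $\kappa-1\ge\frac89(T+\kappa)$. Hence $n\ge\sqrt{T+\kappa}/4$, and

$$\mathbb E[R_T]\ge\frac{DG}8\min\{T,n\}\ge\frac{DG}{32}\min\big\{T,\sqrt{T+\kappa}\big\}.\qquad∎$$

Every algorithm satisfies $R_T\le DGT$. Theorems 1 and 2 therefore show that the minimax regret under Assumptions 1–4 is

$$\Theta\big(DG\min\{T,\sqrt{T+\kappa}\}\big),$$

with constants that do not depend on $d$, $T$ or $\kappa$.

## VI. Extension to strongly convex costs

Because Lemmas 2 and 3 rely only on (6) and (7), other updates of the optimistic action can be used. Suppose that every $f_t$ is $\mu$-strongly convex on $\mathcal X$ for a known $\mu>0$. We set $\tau_1=D/2$ and replace step 2 by

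$$(z_{t+1},\bar\tau_{t+1})=\Pi_{\mathcal Z_t}\Big(z_t-\frac{\beta\tau_t}{2G}\nabla f_t(x_t),\ \tau_t\Big),\qquad\frac1{\tau_{t+1}}=\frac1{\bar\tau_{t+1}}+\frac{\beta\mu}{2G}. \tag{13}$$

This version does not need to know $T$.

**Theorem 3:** Under Assumptions 1–4 with $\mu$-strongly convex costs, the modified algorithm is safe and

$$R_T\le\frac{G^2}{2\mu}(1+\log T)+257\,DG\sqrt\kappa .$$

The first term is the bound of Hazan, Agarwal and Kale [18] for OGD on a known feasible set. The proof, in Appendix A, combines their telescoping argument with Lemma 3.

## VII. Conclusion

We have determined, up to an absolute constant, the minimax regret of safe OCO with first-order feedback on a smooth and strongly convex constraint. Not knowing the constraint costs an additive term of order $DG\sqrt\kappa$ and leaves the leading term of OGD unchanged. An additive term of the same order suffices for strongly convex costs.

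Our results concern a fixed constraint and a fixed comparator. The scale $\tau_t$ never increases, so a moving comparator would require a rule for raising it. We leave open the optimal dependence on $\kappa$ for dynamic regret, including in the time-varying setting of [2].

## Appendix

### A. Proof of Theorem 3

*Proof:* For $x,y\in\mathcal X$, strong convexity and Assumption 1 give

$$\mu\|x-y\|^2\le\big(\nabla f_t(x)-\nabla f_t(y)\big)^\top(x-y)\le2G\|x-y\|,$$

and hence

$$\mu\|x-y\|\le2G. \tag{14}$$

Let $\omega=\beta\mu/(2G)$ and $c_t=\beta\nabla f_t(x_t)/(2G)$. We first verify (6) and (7). By Lemma 1 and (13), $0<\tau_{t+1}\le\bar\tau_{t+1}\le\tau_t$. Moving the last coordinate towards zero preserves membership in $\mathcal Z_t$, so (6) holds. Moreover, for $v\in\mathcal Y$,

$$\Psi_{t+1}(v)\le\Psi(z_{t+1},\bar\tau_{t+1};v)+\omega\|z_{t+1}-v\|^2. \tag{15}$$

We have $2\|c_t\|\le\beta$, and $\omega\|z_{t+1}-v\|\le\beta$ by (14). So (4) and (15) imply (7). Lemmas 2 and 3 now show that the play is safe and that

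$$\sum_{t=1}^T\|x_t-z_t\|\le\frac{D}{2\beta}. \tag{16}$$

Next, (14) gives

$$\frac\mu2\big(\|z_t-x_*\|^2-\|x_t-x_*\|^2\big)\le\frac\mu2\|x_t-z_t\|\big(\|z_t-x_*\|+\|x_t-x_*\|\big)\le2G\|x_t-z_t\| .$$

Define $A_t=\nabla f_t(x_t)^\top(z_t-x_*)-\frac\mu2\|z_t-x_*\|^2$. Strong convexity of $f_t$ then yields

$$f_t(x_t)-f_t(x_*)\le\nabla f_t(x_t)^\top(x_t-x_*)-\frac\mu2\|x_t-x_*\|^2\le A_t+3G\|x_t-z_t\|. \tag{17}$$

Let $\Phi_t=\Psi_t(x_*)-\omega\|z_t-x_*\|^2$. By (5) and (15),

$$\frac\beta GA_t\le\Phi_t-\Phi_{t+1}+\frac{\beta^2\tau_t}{4}.$$

We have $\Phi_1\le D^2/\tau_1+\tau_1=5D/2$. Also, (13) gives $1/\tau_{t+1}\ge\omega t$ for all $t\ge1$. This implies $\Phi_{T+1}\ge0$ and $\sum_{t=1}^T\tau_t\le D/2+(1+\log T)/\omega$. Therefore

$$\sum_{t=1}^TA_t\le\frac{5DG}{2\beta}+\frac{\beta DG}8+\frac{G^2}{2\mu}(1+\log T).$$

Combining this with (16) and (17), we obtain

$$R_T\le\frac{G^2}{2\mu}(1+\log T)+\Big(\frac4\beta+\frac\beta8\Big)DG\le\frac{G^2}{2\mu}(1+\log T)+257\,DG\sqrt\kappa .\qquad∎$$
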